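# Label Complexity of Active Learning for Generalized Linear Models on Arbitrary Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner receives a pool of $n$ unlabelled examples and a model class with $d$ parameters, and chooses which labels to see. A natural benchmark is the design it would choose if it already knew the true model. For well-conditioned generalized linear models and large budgets, this benchmark is known to be attainable. For ill-conditioned models, with linear classifiers as the limiting case, the benchmark becomes a teaching set. Known guarantees exceed its size $T$ by a factor of about $d$.

We show that the dimension need only enter additively. On every pool, $\tilde O(T+d^2)$ queries suffice to learn a linear classifier reliably, and $T$ are necessary. If the target has margin $2^{-b}$ and $T\ge d$, the bound improves to
$$\tilde O\big(T+\min\{d^2,\ d\sqrt{Tb}\}\big),$$
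and we prove a matching lower bound in all three parameters. The upper bounds cover multi-class models and conditional random fields. We also give a version for noisy generalized linear models that has no dependence on the condition number. For learning halfspaces exactly, we obtain a polynomial time algorithm that reduces the dimension dependence of the competitive ratio from $d$ to $\sqrt d$.

## 1 Introduction

In pool-based active learning, we are given unlabelled examples $U$ and a class of models $\Theta$, and we wish to predict well on $U$ after seeing few labels. Which labels are informative depends on the unknown model $\theta^*$. The basic question is how much this ignorance costs.

Chaudhuri, Kakade, Netrapalli and Sanghavi [3] showed that for maximum likelihood estimation in generalized linear models (GLMs), it asymptotically costs nothing. Their algorithm fits a rough model to a random sample, and then uses the design that is optimal for that model. The size of the random sample grows with the trace of the inverse Fisher information, and they ask what can be done when this matrix is badly conditioned.

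For classification models, bad conditioning is typical of confident predictions. As $\theta^*$ is scaled up, the labels become deterministic and the Fisher information vanishes. The design of a learner who knows $\theta^*$ is then a *teaching set*: a smallest set of examples whose labels determine the rest. One can guess a model, query its teaching set, and repeat when the guess is refuted. With teaching sets of size $T$, this uses about $Td$ labels.

In this paper, we determine the cost of not knowing $\theta^*$ in this regime. It is $\tilde O(d^2)$ additional labels, apart from logarithmic factors on $T$. Thus the teaching number characterizes the label complexity of every pool with $T\ge d^2$. For $d\le T\le d^2$ we find the worst-case overhead, including its dependence on the margin.

Our algorithm rests on one observation. A teaching set may be large, but any one of its implications can be checked, fully or in part, on a small subset. By checking a few random implications, the learner either refutes its guess cheaply, or learns that querying the whole set is likely to be worthwhile.

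### 1.1 Related Work

Teaching sets were studied by Goldman and Kearns [7]. Moshkov [19], Hegedüs [12] and Hellerstein et al. [13] bound the query complexity of a class $H$ by an extended teaching dimension times $\log|H|$. Hanneke [10] extends this approach to approximate and noisy learning. For halfspaces with $T\ge d$, the resulting bound is $O(Td\log n/\log T)$. Greedy algorithms [5, 8] carry a similar factor: the efficient algorithm of [8] has competitive ratio $O(d\log(1/\gamma))$ at margin $\gamma$. For logistic regression under an $L_2$ loss, [22] uses $\tilde O(d^2)$ times a polynomial in the optimal number of labels.

Better bounds are known in other settings. These include queries outside the pool [14, 16], a restricted set of normal directions [2], and average-case targets [17]. The analysis of [21] uses the teaching sets of random subsamples, which can be much larger than those of the pool. In contrast, we allow every pool and every target, and we query only the pool.

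We borrow several ideas. Combining the halving algorithm with a Helly property is standard [11, 12], as is learning by centroid cuts [18]. Testing a solution through small subsets of constraints goes back to Clarkson [4], and measuring progress by the number of inferred labels is central to [16]. Huang, Kannan and Khanna [15] balance volume reduction against sampling to get a square-root trade-off for a sorting problem.

## 2 The Model

The pool $U=\{x_1,\dots,x_n\}$, with $n\ge2$, may contain repeats. There are $K\ge2$ labels. The parameter set $\Theta\subset\mathbb R^d$ is compact and convex, with nonempty interior. Each model has the form $p(y\mid x,\theta)\propto\exp s(x,y,\theta)$, where the score $s$ is affine in $\theta$. Let $h_\theta(x)$ be the most likely label, with ties broken in a fixed order.

Until Section 5, a query at $x$ returns $h_{\theta^*}(x)$ for an unknown $\theta^*\in\Theta$. This is the limit of large scores. If the most likely label leads by probability $\tau$ throughout the pool, then $O(\tau^{-2}\log(nK/\delta))$ noisy labels simulate each query, with total failure probability $\delta$.

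Following Rivest and Sloan [20], a learner outputs a label or abstains at each point of $U$. It is **$\varepsilon$-reliable** if, for every $\theta^*$ and with probability one, it makes no errors and abstains on at most $\varepsilon n$ points. The case $\varepsilon=0$ is exact learning.

The *outcomes* of $x$ are the $K$ sets $\{\theta\in\Theta:h_\theta(x)=y\}$. Our analysis uses the following property, which Section 5.1 verifies for all the models above.

**Condition 1.** Every outcome is convex, and $\Theta$ induces at most $(nK^2+1)^d$ labellings of $U$.

We say that $\theta^*$ has **margin** $\gamma$ if every model in $(1-\gamma)\theta^*+\gamma\Theta$ labels $U$ as $\theta^*$ does. For halfspaces with unit examples and $\Theta$ the unit ball, it suffices that $|x^\top\theta^*|>2\gamma$ on $U$.

## 3 Algorithm

A query at $x$ reveals the outcome $A_x$ that contains $\theta^*$. The *version space* $V$ is the intersection of $\Theta$ with all sets $A_x$ revealed so far.

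For a guess $c\in\Theta$, let $B_x(c)$ be the outcome of $x$ that contains $c$, and put $B_S(c)=\Theta\cap\bigcap_{x\in S}B_x(c)$. We say that $x$ *refutes* $c$ if $c\notin A_x$. If $x$ does not refute $c$, then $A_x\subseteq B_x(c)$.

The algorithm gives each pair $(x,O)$, where $O$ is an outcome of $x$, a number of *lives*. A pair is *live* while it has a life left. We write $k_x$ for the number of live outcomes of $x$, and call $x$ *open* if $k_x\ge2$.

> **Algorithm 1: AuditAndCommit**
>
> **Input:**  $\varepsilon$, a bound $T$ on teaching sets, a number of lives $\Lambda$, and $Q\ge2$ (by default $Q=2$).
>
> Give every pair $\Lambda$ lives. While more than $2\varepsilon n$ points are open:
>
> 1. Choose a guess $c\in V$ (Lemma 3), and a teaching set $S$ for $c$ with $|S|\le T$ (Definition 1).
> 2. Let $\mathcal E$ consist of the live pairs $(x,O)$ with $x$ open and $O\cap B_S(c)=\emptyset$. Give each such pair weight $1/k_x$ and a small *witness* $W(x,O)\subseteq S$ (Lemma 2).
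> 3. **Audit.** Draw $r=\lceil Q\ln(T+1)\rceil$ pairs independently from $\mathcal E$, in proportion to weight. Query their witnesses. If any of these points refutes $c$, start the next iteration.
> 4. **Commit.** Query all of $S$. Remove one life from every pair in $\mathcal E$ whose witness contains no point that refutes $c$.
>
> **Output:** the live outcome of each point that is not open. Abstain on the open points.

A commit can make progress even though $c$ is wrong and many points of $S$ refute it. It is enough that most witnesses avoid those points, and this is what the audit tests.

## 4 Performance Guarantees

**Definition 1 (Teaching Number).** A set $S\subseteq U$ is an *$\varepsilon$-teaching set* for $c$ if there is a set $D$ of at least $(1-\varepsilon)n$ pool points on which every model in $B_S(c)$ agrees with $c$. The teaching number $T_\varepsilon$ is the least $T$ such that every $c\in\Theta$ has an $\varepsilon$-teaching set of size at most $T$.

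Our main result follows; all proofs are in Appendix A. Here $\tilde O$ hides factors polynomial in $\log(nK)$.

**Theorem 1.** *In parts (a) and (b), let $T=T_\varepsilon\ge1$.*

*(a) Every $\varepsilon$-reliable learner makes at least $T$ queries on some $\theta^*$. Algorithm 1 is $2\varepsilon$-reliable, and on every $\theta^*$ its expected number of queries is*
$$O\big(T\log n\log K+d^2\log n\log(nK)\big).$$

*(b) If $T\ge d$ and $\theta^*$ is known to have margin $2^{-b}$, with $b\ge1$, then the same guarantee is achieved with an expected*
$$\tilde O\big(T+\min\{d^2,\ d\sqrt{Tb}\}\big)\ \text{ queries.}$$

*(c) For all integers $T\ge d\ge2$ and $b\ge1$, there are a binary instance and an $\varepsilon\ge0$ with dimension $O(d)$, pool size $T^{O(1)}$ and $T_\varepsilon=O(T)$, such that the following holds. Suppose that for every $\theta^*$ of margin $2^{-O(b+\log T)}$, a learner labels all but $2\varepsilon n$ points correctly with probability at least $2/3$. Then on some such $\theta^*$ it makes an expected*
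$$\Omega\big(T+\min\{d^2,\ d\sqrt{Tb}\}\big)\ \text{ queries.}$$

For exact learning of halfspaces, we can also control the leading constant and the running time.

**Theorem 2.** *Let $K=2$, $\varepsilon=0$ and $T=T_0\ge1$.*

*(a) For every integer $j\ge1$ and every $Q\ge2$, there is an exact learner whose expected number of queries is at most*
$$jT+n/Q^j+O(Qd^2\log^2n).$$

*(b) Let $\Theta=[-1,1]^d$, let the pool be rational, and let $\theta^*$ have known margin $2^{-b}$, with $b\ge1$. There is an exact learner that makes an expected*
$$O\big((T+db\min\{d,\sqrt T\})\log n\big)$$
*queries. It can be implemented with failure probability $\delta$ in time polynomial in the input size, $b$ and $1/\delta$.*

### 4.1 Discussions

First, Theorem 1(a) applies to each pool individually. If $T_0\ge d^2$, it determines the optimal cost of learning halfspaces exactly on that pool to within $O(\log^2n)$. Some logarithmic factor is necessary, since thresholds on a line have $T_0=2$.

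Second, the logarithm disappears when $T$ is large. If $T\ge n^\beta d^2\log^2n$ for a constant $\beta>0$, Theorem 2(a) gives $O(T)$ queries. Taking $j=1$ and optimizing $Q$ gives
$$T+O(d\sqrt n\log n).$$
So when $T\gg d\sqrt n\log n$, one large batch is optimal up to lower order terms, as it is in the Fisher regime of [3].

Third, the bound of Theorem 2(b) is within $O((1+db/\sqrt T)\log n)$ of the optimal worst-case cost of exact learning. Homogeneous halfspaces on a pool that spans $\mathbb R^d$ have $T\ge d$. The ratio is then $O(b\sqrt d\log n)$, compared with $O(bd)$ in [8].

Finally, the instances that show the additive term to be necessary have $\varepsilon>0$ and a specially chosen polytope $\Theta$. We do not know whether this term can be reduced when $\varepsilon=0$. We claim computational efficiency only in Theorem 2(b).

### 4.2 Proof Outline

The upper bounds combine three lemmas. A fourth gives the lower bound.

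#### 4.2.1 Bounding the Number of Commits

In a given iteration, let $q$ be the fraction of the weight of $\mathcal E$ whose witnesses contain no refuting point. Call a commit *productive* if $q>1-1/Q$.

**Lemma 1.** *Suppose that witnesses have size at most $a$, that Step 1 makes at most $G$ queries in total, and that at most $M$ audits end in refutation. If there are at most $R$ productive commits, then the expected number of queries is at most*
$$G+M(ar+1)+TR.$$
*One may take $R=32\Lambda(1+\ln K)(1+\log_2n)$.*

#### 4.2.2 Choosing Witnesses

A witness of size $d$ can rule out an outcome completely. A smaller witness can still rule out most of its volume.

**Lemma 2.** *Suppose $O\cap B_S(c)=\emptyset$.*

*(a) There is a $W\subseteq S$ with $|W|\le d$ and $O\cap B_W(c)=\emptyset$. With these witnesses and $\Lambda=1$, a pair loses its last life only if $V\cap O=\emptyset$.*

*(b) For each integer $a\ge1$ there is a $W\subseteq S$ with $|W|\le a$ and*
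$$\operatorname{vol}(V\cap O\cap B_W(c))\le(2/3)^a\operatorname{vol}(V\cap O).$$
*With these witnesses and $\Lambda=\lceil(2db+2)/a\rceil$, a pair loses its last life only if $\operatorname{vol}(V\cap O)<2^{-db-1}\operatorname{vol}(\Theta)$.*

#### 4.2.3 Guessing $\theta^*$

**Lemma 3.** *Let $M_0=d\log_2(nK^2+1)$. Step 1 can be implemented so that:*

*(a) $G\le(d+1)M_0$ and $M\le M_0$.*

*If $\operatorname{vol}(V)\ge2^{-db}\operatorname{vol}(\Theta)$ throughout the run, it can instead be implemented so that either:*

*(b) $G=0$ and $M\le2db$; or*

*(c) $G\le M_0+2db$ and $M\le M_0$.*

With witnesses of size $a$, failed audits cost about $da$ and commits cost about $T(1+db/a)$. The choice $a\approx\sqrt{Tb}$ balances the two.

#### 4.2.4 The Lower Bound

The hard instance has $N$ groups of hidden digits, and finding any one digit requires a linear search. The answer is a checksum of the digits in one unknown group. The difficulty is to realize this in low dimension while giving *every* model in the convex hull a small teaching set.

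**Lemma 4.** *Let $N\ge k\ge1$ and $b\ge1$ be integers. There are a binary instance and an $\varepsilon>0$ with dimension $O(Nkb)$, pool size $(2Nb)^{O(1)}$ and $T_\varepsilon\le16N^2b$, together with a finite set of targets of margin $2^{-O(b+\log N)}$. On these targets, labelling all but $2\varepsilon n$ points correctly with probability $2/3$ requires an expected $\Omega(N^2kb^2)$ queries.*

## 5 Illustrative Examples

### 5.1 Derivations for Generalized Linear Models

We first verify Condition 1. Each outcome is the intersection of $\Theta$ with open and closed halfspaces, so it is convex. A labelling is determined by the signs of at most $nK^2/2$ affine score differences. Finally, $m$ affine functions on $\mathbb R^d$ have at most $\sum_{i\le d}\binom mi2^i\le(2m+1)^d$ sign patterns.

We next treat noisy labels, with no margin or gap assumption. Let $f_\theta(x)=\psi(\ell_x(\theta))$, where $\psi:\mathbb R\to[0,1]$ is nondecreasing and 1-Lipschitz. Each $\ell_x$ is affine, with $|\ell_x|\le B$ on $\Theta$ for some $B\ge1$.

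Fix $\zeta,\alpha\in(0,1)$. Call $S$ a *tolerant teaching set* for $c$ if there is a set $D$ of at least $(1-\varepsilon)n$ points such that, for all $\theta\in\Theta$,
$$|f_\theta-f_c|\le\zeta\text{ on }S\quad\Longrightarrow\quad|f_\theta-f_c|\le\alpha\text{ on }D.$$

**Theorem 3.** *Suppose every model has a tolerant teaching set of size at most $T$. Suppose also that labels at $x$ are independent draws from a distribution on $[0,1]$ whose mean is within $\zeta/8$ of $f_{\theta^*}(x)$. There is a learner that uses*
$$\tilde O\big((T+d\sqrt T)/\zeta^2\big)$$
*labels and, with probability at least $1-\delta$, abstains on at most $2\varepsilon n$ points and estimates $f_{\theta^*}$ within $2\alpha$ on the others. Here $\tilde O$ hides factors polynomial in $\log(nB/(\alpha\zeta\delta))$.*

*For well-specified binary labels, this yields predictions with excess log-likelihood at most $4\alpha+2\varepsilon$ on $U$.*

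*For all $T\ge d\ge2$, the label bound is tight up to logarithmic factors for logistic regression with $\alpha=\zeta=1/10$ and $n,B\le T^{O(1)}$.*

### 5.2 Specific Examples

**Logistic Regression.** In Theorem 3, the tolerance $\zeta$ may be much larger than $\alpha$. Coarse measurements near the decision boundary can show that distant labels are almost deterministic. For constant $\zeta$, the label bound depends on the norm of $\theta^*$ and on the accuracy only through $T$ and logarithmic factors. The Fisher information does not appear.

**Ranking with Restricted Comparisons.** Let the pool consist of $e_i-e_j$, for the edges $i<j$ of a graph on $d$ items, and let $\Theta=[-1,1]^d$. The labellings are the acyclic orientations, and each is realized with margin $\Omega(1/d)$. Here $T_0$ is the largest size of the transitive reduction of such an orientation. Theorem 2(b) finds the orientation in polynomial time with $\tilde O(T_0+d\sqrt{T_0})$ comparisons.

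**Conditional Random Fields.** If the labels are sequences of length $m$ over an alphabet of size $k$, then $\log K=m\log k$. The bounds of Theorem 1 are therefore polynomial in the sequence length, and the coefficient of $T$ does not involve the number of features.

## 6 Conclusion

We have shown that a reliable active learner for linear models can match the worst-case cost of a teacher, up to logarithmic factors and an additive term, on every pool. We have also determined that additive term in the worst case.

Three questions remain. The first is whether $\tilde O(T_0)$ queries always suffice for learning halfspaces exactly. The second is for which pools near-optimal $\varepsilon$-teaching sets can be computed efficiently. The third is whether one procedure can combine Theorem 3 with the sharp constant of [3] at all label budgets.

## A Proofs

We use two classical results.

- **Helly's theorem.** If finitely many convex subsets of $\mathbb R^d$ have empty intersection, then some $d+1$ or fewer of them do.
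- **Grünbaum's theorem [9].** Every closed halfspace containing the centroid of a convex body contains at least $1/e$ of its volume.

Let $C$ be a bounded convex set of positive volume. Call $z$ a *center* of $C$ if every closed halfspace containing $z$ contains at least a third of the volume of $C$. Centers exist by Grünbaum's theorem, and they lie in the interior of $C$. By separation, if $A$ is convex and omits a center of $C$, then
$$\operatorname{vol}(C\cap A)\le\tfrac23\operatorname{vol}(C).\tag{1}$$

### Proof of Lemma 1

The sets $A_x$ are fixed, so $q$ is determined before the audit is drawn. The iteration commits with probability $q^r$, and otherwise ends in refutation. If $q\le1-1/Q$, then $q^r\le1/(T+1)$, and hence $q^r\le(1-q^r)/T$. Summing over iterations, the expected number of unproductive commits is at most $M/T$.

A failed audit costs at most $ar$ queries. A successful audit and its commit together cost at most $T$, because witnesses are subsets of $S$. This proves the first claim.

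It remains to count productive commits. Let $D$ be the set from Definition 1. We use only the following property.

> (∗) For each open $x\in D$, at least a quarter of its live outcomes are disjoint from $B_S(c)$.

This holds because $B_S(c)$ meets just one outcome of $x$, and $k_x\ge2$. So if $w>2\varepsilon n$ points are open, then $\mathcal E$ has weight at least $(w-\varepsilon n)/4\ge w/8$.

Let $\lambda_x$ be the total number of lives held by the outcomes of $x$, and define
$$\varphi_x=\sum_{i=1}^{\lambda_x}\frac1{\lceil i/\Lambda\rceil}\le\Lambda(1+\ln K).$$
Since $\lambda_x\le\Lambda k_x$, each life that $x$ loses in an iteration lowers $\varphi_x$ by at least $1/k_x$. A productive commit therefore lowers $\sum_x\varphi_x$ by at least half the weight of $\mathcal E$, which is at least $w/16$.

The set of open points only shrinks. Consider the period during which $2^i\le w<2^{i+1}$. The points that are open at its start have total potential at most $2^{i+1}\Lambda(1+\ln K)$. Each productive commit removes at least $2^i/16$ of this potential. The period thus contains at most $32\Lambda(1+\ln K)$ productive commits, and there are at most $1+\log_2n$ periods. ∎

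### Proof of Lemma 2

Whenever a pair loses a life, no point of its witness $W$ refutes $c$. The updated version space is then contained in $B_W(c)$.

(a) Apply Helly's theorem to $O$ and the sets $B_x(c)$, $x\in S$. The latter all contain $c$, so the resulting subfamily consists of $O$ and at most $d$ of them.

(b) Start with $C=V\cap O$ and $W=\emptyset$. Repeat the following step $a$ times, stopping early if $C$ has volume zero. Take a center $z$ of $C$. Since $z\in O$, there is an $x\in S$ with $z\notin B_x(c)$. Add $x$ to $W$, and replace $C$ by $C\cap B_x(c)$.

Inequality (1) gives the volume bound. After a pair has lost $\Lambda$ lives,
$$\operatorname{vol}(V\cap O)/\operatorname{vol}(\Theta)\le(2/3)^{2db+2}<2^{-db-1}.\qquad∎$$

### Proof of Lemma 3

Consider the labellings of $U$ realized in $V$, and let $\hat h(x)$ be a most frequent label of $x$ among them. An answer different from $\hat h(x)$ at least halves their number. By Condition 1, this happens at most $M_0$ times.

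(a) If $\hat h$ is not realized in $\Theta$, Helly's theorem gives at most $d+1$ points on which it is not realized. Query them, so that some answer differs from $\hat h$, and recompute $\hat h$. Once $\hat h=h_c$ for some $c$, guess $c$. This guess lies in $V$, because $\hat h$ agrees with all previous answers. Any refutation of it is again a halving.

(b) Guess a center of $V$. By (1), each refutation multiplies the volume of $V$ by at most $2/3$. This can happen at most $2db$ times.

(c) Take a center $c$ of $V$. If $h_c(x)\ne\hat h(x)$ for some $x$, query $x$ and start again. The answer either differs from $\hat h(x)$ or refutes $c$, so there are at most $M_0+2db$ such queries in total. Once $h_c=\hat h$, guess $c$. Any refutation of this guess is a halving. ∎

### Proof of Lemma 4

**The hidden objects.** Put $L=8Nb$ and $J=2kb\le L/4$. A *word* consists of $2k$ blocks. Each block is a sequence of $b$ distinct digits from $\{0,\dots,L-1\}$. We index the $J$ positions by $j=(\beta,l)$, where $\beta$ is the block and $l\in[b]$, and we order them lexicographically.

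The checksum of a word is $\chi=s_1+Ls_2\in\{0,\dots,L^2-1\}$. Here $s_1$ and $s_2$ are the digit sums, modulo $L$, of the first $k$ blocks and the last $k$ blocks.

Let $\Omega$ be the set of tuples $(g,v_1,\dots,v_N)$, where $g\in[N]$ and each $v_h$ is a word. We call the indices $h\in[N]$ *groups*. Set $\Delta=5\cdot16^bL^2$, let $\rho$ be the largest power of two not exceeding $1/(100LJ\Delta)$, and set $\eta=\rho/\Delta$.

For each group $h$, position $j=(\beta,l)$, digit $i$ and checksum value $u$, define the following functions on $\Omega$:
$$\begin{aligned}
\sigma&=\chi(v_g),\\
Z_{j,i}&=\sum_{l'=1}^b\mathbf 1\{v_g(\beta,l')=i\}\,4^{l-l'}\big(1-(l-l')^2\big),\\
P_{h,j,i}&=Z_{j,i}+2\cdot16^b\,\mathbf 1\{g\ne h\}\big(1-2(v_h(j)-i)^2\big),\\
F_{h,u}&=\eta-\mathbf 1\{g\ne h\}-(\sigma-u)^2.
\end{aligned}$$

At most one term of $Z_{j,i}$ is nonzero. Hence $|Z_{j,i}|\le16^b$ and $|P_{h,j,i}|\le\Delta$. Also, $Z_{j,i}=1$ if $v_g(j)=i$, and $Z_{j,i}\le0$ otherwise. Considering $g=h$ and $g\ne h$ separately, we obtain
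$$P_{h,j,i}\ge1\ \text{ if }v_h(j)=i,\qquad P_{h,j,i}\le0\ \text{ otherwise.}\tag{2}$$

**The parameter set.** All these functions are affine in the following $O(kL+NJ)=O(Nkb)$ features:

- $\sigma$ and $\sigma^2$;
- $\sum_{l'}\mathbf 1\{v_g(\beta,l')=i\}\,4^{-l'}(l')^e$, for each $\beta$, $i$ and $e\in\{0,1,2\}$;
- $\mathbf 1\{g\ne h\}\,v_h(j)^e$, for each $h$, $j$ and $e\in\{0,1,2\}$.

Let $\Theta$ be the convex hull of the feature vectors of $\Omega$, viewed within its affine hull. Each $\theta\in\Theta$ is represented by a distribution on $\Omega$. The value at $\theta$ of any function above is its expectation under that distribution. The hard targets are the feature vectors themselves.

**The pool.** A pool point is an affine function, and its label is 1 exactly when its value is positive.

For each power of two $s\in[\rho,1/2]$, put $\kappa=s/(4L^2)$. For each $P=P_{h,j,i}$, include the *auxiliary points*
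$$P-t\qquad\text{and}\qquad P+\kappa\sigma-t$$
for all multiples $t$ of $\kappa/16$ with $s/2\le\min\{t,1-t\}\le3s$. There are $n_0=O(NJL^3\log(1/\rho))$ auxiliary points.

Also include $5n_0$ copies of each $F_{h,u}$, and put $\varepsilon=n_0/n$. The pool has size polynomial in $L$.

Since $0\le\kappa\sigma\le s/4$, it follows from (2) that at a hard target, an auxiliary point has label $\mathbf 1\{v_h(j)=i\}$. The point $F_{h,u}$ has label 1 exactly when $(h,u)=(g,\chi(v_g))$. At hard targets, every pool function has absolute value at least $\eta$. On $\Theta$, all are bounded by $\Delta+L^4+2$. So the hard targets have margin $2^{-O(b+\log N)}$.

**Teaching sets.** Fix $c\in\Theta$ and a group $h$. We construct a set of at most $J+L$ auxiliary points, each of absolute value at least $\eta$ at $c$, with the following property.

> (†) For all $u$ with at most one exception, every $\theta$ that agrees with $c$ on these points has $F_{h,u}(\theta)\le-\eta$.

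Suppose that $\theta$ agrees with $c$ on the points chosen below, and that $F_{h,u}(\theta)>-\eta$. Under a distribution representing $\theta$, we then have
$$\Pr(g\ne h\text{ or }\sigma\ne u)<2\eta,\qquad|\sigma(\theta)-u|<\sqrt{2\eta}<1/4.\tag{3}$$

*Case 1: some $P=P_{h,j,i}$ has $P(c)\in[\rho,1-\rho]$.* Take the power of two $s$ with
$$s\le\min\{P(c),1-P(c)\}<2s.$$
For each of the functions $P$ and $P+\kappa\sigma$, choose one multiple of $\kappa/16$ on each side of its value at $c$, at distance between $\kappa/16$ and $\kappa/8$. These four thresholds are within $s/2$ of $P(c)$, so they define auxiliary points.

Agreement on these points keeps both functions within $\kappa/8$ of their values at $c$. Thus $|\sigma(\theta)-\sigma(c)|\le1/4$. By (3), $|u-\sigma(c)|<1/2$, which leaves at most one $u$.

*Case 2: every $P_{h,j,i}(c)$ is below $\rho$ or above $1-\rho$.* Go through the positions in order. At position $j$, if some digit $i_j$ has $P_{h,j,i_j}(c)>1-\rho$, choose the point $P_{h,j,i_j}-(1-2\rho)$. At the first position $j^*$ with no such digit, choose all $L$ points $P_{h,j^*,i}-2\rho$ and stop. All of these are auxiliary points at scale $s=\rho$.

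When $g=h$, we have $P_{h,j,i}\le\mathbf 1\{v_h(j)=i\}$. So for each selected digit, (3) gives
$$\Pr(v_h(j)=i_j)\ge1-2\rho-2\eta\Delta=1-4\rho.$$
Let $E$ be the event that $g=h$, $\sigma=u$, and $v_h(j)=i_j$ for all selected digits. Then
$$\Pr(E)\ge1-5J\rho\ge1-\frac1{20L\Delta}.$$

If there is no $j^*$, then $E\ne\emptyset$ forces $u=\chi(i_1,\dots,i_J)$, and (†) holds.

Otherwise, let $I$ be the set of digits that were not selected earlier in the block of $j^*$. On $E$, the digits of $v_h$ in this block that belong to $I$ are exactly those at $j^*$ and later positions. Hence, on $E$,
$$\sum_{i\in I}P_{h,j^*,i}\ge1-\sum_{e\ge1}(e^2-1)4^{-e}=\frac{16}{27}.$$
Off $E$, the sum is at least $-L\Delta$. Its value at $\theta$ is therefore greater than $1/2$. But agreement with $c$ makes it at most $2\rho L<1/2$. So no $u$ is possible, and (†) again holds.

Add the exceptional point $F_{h,u}$, if there is one, and take the union over all groups. The resulting set determines the label of every copy of every $F_{h,u}$. Thus
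$$T_\varepsilon\le N(J+L+1)\le2NL=16N^2b.$$

**Hardness.** Draw the target uniformly from $\Omega$. An output that is correct on all but $2\varepsilon n=2n_0$ points identifies $(g,\chi(v_g))$, by a majority vote among copies.

Consider a deterministic learner with at most $m$ queries. Say that it *names* $(h,u)$ when it queries $F_{h,u}$ or outputs that pair. In the *null run*, we answer auxiliary queries truthfully and answer 0 to every query $F_{h,u}$. The real run agrees with the null run until the correct pair is first named. So success implies that the null run names $(g,\chi(v_g))$. The null run depends only on the words, and these are independent of $g$.

In the null run, call a position of a group *exposed* once it has received a positive answer or $L/4$ queries. Given the transcript and all other digits, an unexposed digit is uniform over at least $L-L/4-b\ge L/2$ values. A query to it is therefore positive with probability at most $2/L$. The expected number of exposed positions is at most $2m/L+4m/L=6m/L$.

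Call a group *exposed* once $kb$ of its positions are. The expected number of exposed groups is at most $6m/(Lkb)$.

An unexposed group has an unexposed position in each half of its word. These two positions lie in different blocks. Given the transcript and all other digits, their values are independent, and each is uniform over at least $L/2$ possibilities. Any named checksum for this group is thus correct with probability at most $4/L^2$.

Since $L\ge8kb$, the expected number of groups whose checksum is named correctly is at most
$$\frac{6m}{Lkb}+\frac{4(m+1)}{L^2}\le\frac{7m+1}{Lkb}.$$
Since $g$ is uniform and independent of the null run, the success probability is at most $(7m+1)/(NLkb)$. By averaging, this bound holds for randomized learners too.

Finally, a learner with expected cost $\bar m$ and success probability $2/3$ still succeeds with probability $1/2$ when stopped after $\lfloor6\bar m\rfloor$ queries. Hence $\bar m=\Omega(NLkb)=\Omega(N^2kb^2)$. ∎

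### Proof of Theorem 1

**Upper Bounds.** For (a), use Lemmas 2(a) and 3(a). The true outcome of each point contains $\theta^*\in V$, so it stays live and the output is correct. Lemma 1, with $a=d$, $\Lambda=1$ and $r=O(\log n)$, gives the stated bound.

For (b), the set $(1-2^{-b})\theta^*+2^{-b}\Theta$ has relative volume $2^{-db}$. It lies in $V$ and in every true outcome. Use Lemma 2(b) with $a=\lceil\sqrt{Tb}\rceil$, together with Lemma 3(c). True outcomes again stay live, and Lemma 1 gives
$$\tilde O\big(db+da+T(1+db/a)\big)=\tilde O\big(T+db+d\sqrt{Tb}\big).$$
If $b\le T$, the term $db$ is absorbed, and we take the better of this bound and (a). If $b>T\ge d$, then $d\sqrt{Tb}\ge d^2$ and (a) suffices.

**Lower Bounds.** Run an $\varepsilon$-reliable learner on $\theta^*$. With the same random choices, it gives the same output on every model that agrees with $\theta^*$ on its queries. There are finitely many labellings, so almost surely this output is correct for all such models. The queried points are therefore an $\varepsilon$-teaching set for $\theta^*$. This completes (a).

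For (c), first suppose $T\le d^2$. Replace $b$ by $\min\{b,\lfloor d^2/T\rfloor\}$, which changes the claimed bound by at most a constant factor. Now $Tb\le d^2\le T^2$. Apply Lemma 4 with
$$N=\big\lceil\sqrt{T/b}\,\big\rceil,\qquad k=\big\lceil d/\sqrt{Tb}\,\big\rceil.$$
Both quantities being rounded are at least one, and $k\le N$ because $d\le T$. The dimension is $O(d)$ and the teaching number is $O(T)$. The lower bound is $\Omega(d\sqrt{Tb})$, which is also $\Omega(T)$.

If $T>d^2$, let $\Theta$ be the convex hull of $\{(\sigma,\sigma^2):\sigma\in[T]\}$. Take the pool $\{1/2-(\sigma-u)^2:u\in[T]\}$ and $\varepsilon=0$. Then $T_0\le n=T$. Each vertex has margin $T^{-O(1)}$ and labels a single, distinct point positive. Finding that point takes $\Omega(T)$ queries. ∎

### Proof of Theorem 2

(a) Use Lemmas 2(a) and 3(a) with the given $Q$. Each open point contributes exactly one pair to $\mathcal E$, and all weights are equal. A productive commit therefore leaves at most a $1/Q$ fraction of the open points. Stop when at most $n/Q^j$ remain, and query these directly. Lemma 1, with $R=j$ and $r=O(Q\log n)$, gives the bound.

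(b) Use Lemma 3(b). If $d\le\sqrt T$, take witnesses from Lemma 2(a). Otherwise take them from Lemma 2(b) with $a=\lceil\sqrt T\rceil$. Lemma 1 gives the query bound in both cases.

For the implementation, discard pool points whose score difference is constant, and replace all sets by their interiors. The margin assumption keeps a set of relative volume $2^{-db}$ inside $V$ and all true outcomes, so the analysis is unchanged.

Choose guesses that lie on no pool hyperplane. The cell of such a guess is a full-dimensional polytope. Let $S$ contain one pool point for each of its facets that is not on the boundary of $\Theta$. Every teaching set must contain a point for each such facet, so $|S|\le T$.

Linear programming finds $S$ and tests whether a set has positive volume. It also finds the witnesses of Lemma 2(a), by deleting constraints until an infeasible system is minimal.

A center of a full-dimensional rational polytope can be found in randomized polynomial time, with any inverse polynomial failure probability, by averaging nearly uniform samples [1, 6]. Since $1/3<1/e$, a small perturbation moves it off the pool hyperplanes and leaves it a center. The expected number of iterations is polynomial, by the proof of Lemma 1. Stopping after $2/\delta$ times that bound, and taking a union bound over the computed centers, gives the claim. ∎

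### Proof of Theorem 3

**Upper Bound.** When $x$ is first queried, average $O(\zeta^{-2}\log(n/\delta))$ labels and store the result $\hat p_x$. We may regard these averages as drawn in advance. By Hoeffding's inequality, with probability at least $1-\delta/2$ we have $|\hat p_x-f_{\theta^*}(x)|\le\zeta/4$ for all $x$. Fix such averages.

Run Algorithm 1 with
$$A_x=\{\theta\in\Theta:|f_\theta(x)-\hat p_x|\le\zeta/2\},\qquad B_x(c)=\{\theta\in\Theta:|f_\theta(x)-f_c(x)|\le\zeta\}.$$
As before, $c\in A_x$ implies $A_x\subseteq B_x(c)$. Let the outcomes of $x$ be the sets $\{\theta\in\Theta:f_\theta(x)\in[i\alpha,(i+1)\alpha)\}$, so that $K\le1+1/\alpha$. All these sets are convex because $\psi$ is monotone. Call $x$ open unless its live outcomes lie among three consecutive intervals.

For $x\in D$, the set $B_S(c)$ meets at most three consecutive outcomes. If $x$ is open, at least $\max\{1,k_x-3\}\ge k_x/4$ live outcomes are therefore disjoint from $B_S(c)$. So (∗) holds. The proofs of Lemmas 1, 2(b) and 3(b) now apply without change.

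Put $2^{-b}=\min\{\alpha,\zeta\}/(8B)$ and $\Theta^*=(1-2^{-b})\theta^*+2^{-b}\Theta$. Every model in $\Theta^*$ is within $\min\{\alpha,\zeta\}/4$ of $f_{\theta^*}$ on the whole pool. Thus $\Theta^*\subseteq V$ throughout the run.

For each $x$, the set $\Theta^*$ meets at most two outcomes. One of them contains at least half its volume, and so stays live by Lemma 2(b). When $x$ is not open, output the midpoint of three consecutive intervals that contain its live outcomes. The error is at most $3\alpha/2+\alpha/4\le2\alpha$.

With $a=\lceil\sqrt T\rceil$, Lemma 1 bounds the expected number of queried points by $\tilde O(T+d\sqrt T)$. Stop any run that exceeds twice this bound, and try up to $\lceil\log_2(2/\delta)\rceil$ times with fresh randomness and the same averages. This gives the stated label bound and success probability.

**Log-likelihood.** Given an estimate $\hat f$, clipped to $[0,1]$, predict $(\hat f+2\alpha)/(1+4\alpha)$. For either label, the true probability is at most $1+4\alpha$ times the predicted one. The excess log loss at this point is therefore at most $4\alpha$. On the remaining points, at most $2\varepsilon n$ in number, predict $1/2$. This has excess loss at most $\ln2$.

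**Lower Bound.** Take the instances from Theorem 1(c) with $b=1$, and set $\eta=1/2$ in the case $T>d^2$. Use each pool function, multiplied by $\eta^{-1}\ln(1000T^2)$, as a logit. Then $n,B\le T^{O(1)}$.

At a hard target, each label differs from its noiseless value with probability at most $1/(1000T^2)$. A learner with at most $T^2$ labels can thus be simulated in the noiseless instance, except with probability $1/1000$. Estimates within $2\alpha=1/5$ recover the noiseless labels. The hardness argument therefore gives $\Omega(T+d\sqrt T)$.

It remains to check that the teaching sets are tolerant. When $T>d^2$, take the whole pool. Otherwise, each chosen auxiliary point has a logit of absolute value at least $\ln1000$ at $c$. Agreement within $1/10$ then preserves its sign. By (†), each non-exceptional $F_{h,u}$ has probability at most $1/1000$ under both models. The exceptional points belong to the teaching set, and $\zeta=\alpha$. So the same sets, of size $O(T)$, are tolerant teaching sets. ∎
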